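# Unconditional convergence of the NBT iteration for three-by-three block saddle-point problems with a sectorial or 3-cyclically monotone leading block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xiong proved that their block triangular (NBT) iteration converges for all positive parameters when the leading block $A$ is symmetric positive definite and the constraint blocks $B$, $C$ have full row rank. We determine all real matrices $A$ for which the iteration converges for all parameters and all admissible constraint blocks. They are exactly the matrices whose numerical range lies in the closed sector $|\arg\zeta|\le\pi/3$. Convergence extends to a class of nonlinear maps $A$ that contains every continuous 3-cyclically monotone map. It suffices that the system is solvable, that $B$ has full row rank and that $x\mapsto(A(x),Bx)$ is injective. For strongly monotone Lipschitz maps in this class, and $B$, $C$ of full row rank, we also obtain a global linear rate. Away from the boundary of the class, its order is sharp for every choice of the parameters.

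**Keywords:** three-by-three block saddle-point problem; matrix splitting; unconditional convergence; numerical range; cyclic monotonicity

**MSC 2020:** 65F10, 65F08, 65H10, 47H05

## 1. Introduction

Three-by-three block saddle-point systems express the optimality conditions of constrained programs such as

$$\min\{\Psi(x)-f^\top x-h^\top z\}\quad\text{s.t. } Bx+C^\top z=g,$$

and they also come from mixed discretizations of flow and field equations. We consider them in the form

$$A(x)+B^\top y=f,\qquad Bx+C^\top z=g,\qquad Cy=h,\tag{1.1}$$

where $A\colon\mathbb R^n\to\mathbb R^n$, $B\in\mathbb R^{m\times n}$ and $C\in\mathbb R^{p\times m}$. For the program above, $A=\nabla\Psi$. In flow problems, convection destroys the symmetry of $A$ and friction laws make it nonlinear, so $A$ need be neither a matrix nor a gradient. When $A$ is a matrix, (1.1) is usually written as

$$\mathcal Au=\begin{pmatrix}A&B^\top&0\\-B&0&-C^\top\\0&C&0\end{pmatrix}\begin{pmatrix}x\\y\\z\end{pmatrix}=\begin{pmatrix}f\\-g\\h\end{pmatrix}.\tag{1.2}$$

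Most methods for (1.2) are analyzed for a symmetric positive definite (SPD) matrix $A$. Cao [9] studied the shift-splitting preconditioner

$$P_{SS}=\tfrac12(\alpha I+\mathcal A).$$

Ahmad and Khatun [1] treated generalized shift-splittings for matrices $A$ with positive definite symmetric part. In exact form, these methods solve a system coupling all three unknowns at each step. Block triangular and block LU preconditioners are analyzed in [4], [6], [2], and Aslani and Salkuyeh [3] proved semi-convergence of an alternating splitting for singular systems.

Li and Xiong [13] introduced the splitting $\mathcal A=P_{NBT}-Q_{NBT}$ with

$$P_{NBT}=\begin{pmatrix}A&B^\top&0\\-B&\alpha I&-C^\top\\0&0&R\end{pmatrix},\qquad R=\beta I+\frac1\alpha CC^\top.\tag{1.3}$$

It requires solves only with $R$ and $A+\alpha^{-1}B^\top B$. Their main result [13, Theorem 2.1] is the closest to ours: if $A$ is SPD and $B$, $C$ have full row rank, then the iteration converges for all $\alpha,\beta>0$. No rate is given.

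The NBT iteration can also be read as a preconditioned Arrow–Hurwicz method, that is, a primal-dual method without extrapolation. He, You and Yuan [11] showed that such a method may fail on convex problems, and proved convergence under strong convexity and a step-size restriction. Upadhyaya [15] recently treated small positive extrapolation. Both works concern convex-concave saddle functions, which in (1.1) means that $A$ is a gradient.

Our purpose is to find how far unconditional convergence of the unmodified NBT iteration extends. We introduce increasing classes of maps $\mathcal M_\tau$, $\tau\ge1$. SPD matrices lie in $\mathcal M_1$, and continuous 3-cyclically monotone maps lie in $\mathcal M_2$. With the subproblems solved exactly, we prove the following.

- Let $A\in\mathcal M_2$, let (1.1) be solvable, and let $x\mapsto(A(x),Bx)$ be injective. If $B$ has full row rank, the iteration converges for every $C$ and all $\alpha,\beta>0$. For injective $A$ we find the exact condition on $B$ and $C$ (Theorem 2.1).
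- For $B$, $C$ of full row rank and under a coercivity assumption, the convergence is globally linear, with explicit dependence on $\alpha$ and $\beta$. For fixed $\tau<2$ its order is sharp (Theorems 2.2 and 3.2).
- A matrix belongs to $\mathcal M_2$ exactly when its numerical range lies in the sector of half-angle $\pi/3$. For every other real matrix the iteration diverges for some nonsingular $B$, $C$ and some $\alpha,\beta$ (Theorem 3.1).

The eigenvalue argument of [13] is not available for nonlinear maps. We use the multiplier method of Zames and Falb [17] and Willems and Brockett [16], which Safonov and Kulkarni [14] applied to vector-valued gradient maps. Factoring a noncausal multiplier and using doubly stochastic matrices are ideas from that theory. Enlarging the class of nonlinearities by reducing the mass of the multiplier appears in [12]. The step specific to our problem is the construction of a multiplier of mass less than $1/2$ with a prescribed phase on a whole frequency interval. It adapts an interpolation device of Boas [8].

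Section 2 contains the convergence analysis. Section 3 studies the spectrum in the linear case and proves sharpness. Section 4 gives two examples, and Section 5 concludes.

## 2. The NBT iteration with a nonsymmetric or nonlinear leading block

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $\|\cdot\|$ for the spectral norm. The numerical range of a matrix and the closed sector of half-angle $\psi$ are

$$W(A)=\{\xi^*A\xi:\xi\in\mathbb C^n,\ |\xi|=1\},\qquad\Sigma_\psi=\{re^{\mathrm it}:r\ge0,\ |t|\le\psi\}.$$

**NBT iteration method.** Let $\alpha,\beta>0$ and let $R$ be as in (1.3). Starting from $u^{(0)}=(x^{(0)};y^{(0)};z^{(0)})$, determine $u^{(k)}$, $k\ge1$, by

$$\begin{aligned}A(x^{(k)})+B^\top y^{(k)}&=f,\\ \alpha(y^{(k)}-y^{(k-1)})&=Bx^{(k)}+C^\top z^{(k)}-g,\\ R(z^{(k)}-z^{(k-1)})&=h-Cy^{(k-1)}.\end{aligned}\tag{2.1}$$

For a matrix $A$ this is the iteration of [13]. It is carried out as follows.

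**NBT algorithm.**

1. Find $z^{(k)}$ from the third equation of (2.1).
2. Solve $A(x^{(k)})+\alpha^{-1}B^\top Bx^{(k)}=f-B^\top\bigl(y^{(k-1)}+\alpha^{-1}(C^\top z^{(k)}-g)\bigr)$.
3. Find $y^{(k)}$ from the second equation of (2.1).

To make the solution in step 2 unique, we assume that

$$A(x)=A(x')\ \text{ and }\ Bx=Bx'\quad\Longrightarrow\quad x=x'.\tag{2.2}$$

For a matrix this says $\ker A\cap\ker B=\{0\}$, which is necessary for $P_{NBT}$ to be nonsingular.

**Definition 2.1.** Let $\tau\ge1$. The class $\mathcal M_\tau$ consists of the continuous maps $A\colon\mathbb R^n\to\mathbb R^n$ such that

$$\sum_{i=1}^N\langle A(x_i)-A(\hat x),x_{i+1}-\hat x\rangle\le\tau\sum_{i=1}^N\langle A(x_i)-A(\hat x),x_i-\hat x\rangle\tag{2.3}$$

for all $N\ge1$ and all $\hat x,x_1,\dots,x_N\in\mathbb R^n$, where $x_{N+1}=x_1$.

Taking $N=2$ and $x_2=\hat x$ shows that such a map is monotone. Hence the classes increase with $\tau$. Each class is closed under addition.

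Recall that $A$ is *$r$-cyclically monotone* if $\sum_{i=1}^r\langle A(x_i),x_{i+1}-x_i\rangle\le0$ whenever $x_{r+1}=x_1$. In the next two lemmas we put $e_i=x_i-\hat x$ and $a_i=A(x_i)-A(\hat x)$.

**Lemma 2.1.**

1. *A real matrix with $W(A)\subset\Sigma_\psi$, $0\le\psi<\pi/2$, belongs to $\mathcal M_{1/\cos\psi}$.*
2. *A continuous $r$-cyclically monotone map, $r\ge3$, belongs to $\mathcal M_{(r-1)/(r-2)}$. The gradient of a convex $C^1$ function belongs to $\mathcal M_1$.*
3. *A $\nu_0$-strongly monotone, $\nu_1$-Lipschitz map belongs to $\mathcal M_{\nu_1/\nu_0}$.*

*Proof.* (1) Let $(\tilde e_j)$ be the unitary discrete Fourier transform of $(e_i)$. The left side of (2.3) is at most $\sum_j|\tilde e_j^*A\tilde e_j|$, and the sum on the right equals $\sum_j\operatorname{Re}\tilde e_j^*A\tilde e_j$. Now use $|\zeta|\le\operatorname{Re}\zeta/\cos\psi$ on $\Sigma_\psi$.

(2) Extend the indices periodically. Apply the definition to $A-A(\hat x)$ and the points $\hat x,x_{i+1},\dots,x_{i+r-1}$. This gives

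$$\sum_{l=1}^{r-2}\langle a_{i+l},e_{i+l+1}\rangle\le\sum_{l=1}^{r-1}\langle a_{i+l},e_{i+l}\rangle .$$

Sum over $i=1,\dots,N$. A convex gradient is $r$-cyclically monotone for every $r$, so we may let $r\to\infty$.

(3) Use $\langle a_i,e_{i+1}\rangle\le\frac12\nu_1(|e_i|^2+|e_{i+1}|^2)$ and $\nu_0|e_i|^2\le\langle a_i,e_i\rangle$. □

**Lemma 2.2.** *Let $A\in\mathcal M_\tau$. If $(H_{ij})$ is an entrywise nonnegative $N\times N$ matrix whose row and column sums are at most $\eta$, then*

$$\sum_{i,j}H_{ij}\langle e_i,a_j\rangle\le\tau\eta\sum_i\langle a_i,e_i\rangle.\tag{2.4}$$

*Moreover, $\langle A(x)-A(\hat x),x-\hat x\rangle=0$ implies $A(x)=A(\hat x)$.*

*Proof.* We may assume $\eta=1$. For a permutation matrix, apply (2.3) to each cycle. Birkhoff's theorem [7] says that every doubly stochastic matrix is a convex combination of permutation matrices, so (2.4) holds for these as well. In general, choose nonnegative diagonal matrices $D_1,D_2$ that make $\left(\begin{smallmatrix}H&D_1\\D_2&H^\top\end{smallmatrix}\right)$ doubly stochastic, and append $N$ points equal to $\hat x$.

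A special case of (2.4) is

$$\langle a_1,e_2\rangle\le\tau\bigl(\langle a_1,e_1\rangle+\langle a_2,e_2\rangle\bigr).\tag{2.5}$$

If $\langle a_1,e_1\rangle=0$, take $e_2=ta_1$ and let $t\downarrow0$. By continuity, $t|a_1|^2\le o(t)$, so $a_1=0$. □

**Lemma 2.3.** *Let $A\in\mathcal M_\tau$ satisfy (2.2), and let (1.1) have a solution $\hat u=(\hat x;\hat y;\hat z)$. Then (2.1) determines $u^{(k)}$ uniquely, as a continuous function of $(y^{(k-1)};z^{(k-1)})$.*

*Proof.* By Lemma 2.2 and (2.2), the map $\tilde A(e)=A(\hat x+e)-A(\hat x)+(2\alpha)^{-1}B^\top Be$ is strictly monotone. With $e=x^{(k)}-\hat x$, step 2 reads

$$\tilde A(e)+(2\alpha)^{-1}B^\top Be-B^\top r=0,\tag{2.6}$$

where $r$ is an affine function of $(y^{(k-1)};z^{(k-1)})$.

Put $c=\min_{|e|=1}\langle\tilde A(e),e\rangle>0$. Monotonicity along rays gives $\langle\tilde A(e),e\rangle\ge c|e|$ for $|e|\ge1$. For such $e$, the inner product of the left side of (2.6) with $e$ is therefore at least $c|e|-\alpha|r|^2/2$. Brouwer's theorem yields a solution, and every solution satisfies $|e|\le\max\{1,\alpha|r|^2/(2c)\}$. Strict monotonicity gives uniqueness. Uniqueness and the local bound give continuous dependence on $r$. □

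Next we derive the error recurrence. Fix a solution $\hat u$ and put

$$v_k=\alpha^{1/2}(y^{(k)}-\hat y),\qquad w_k=R^{1/2}(z^{(k)}-\hat z),\qquad s_k=-\alpha^{-1/2}B(x^{(k)}-\hat x),$$

$$G=(\alpha\beta I+CC^\top)^{-1/2}C,\qquad\gamma=\|G\|=\frac{\|C\|}{\sqrt{\alpha\beta+\|C\|^2}}<1 .$$

The last two equations of (2.1) become

$$w_k=w_{k-1}-Gv_{k-1},\qquad v_k=v_{k-1}+G^\top w_k-s_k.\tag{2.7}$$

Thus $X_k=(v_k;w_k)$ satisfies

$$X_k=UX_{k-1}-(s_k;0),\qquad U=\begin{pmatrix}I&G^\top\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-G&I\end{pmatrix}.$$

The first equation of (2.1) gives

$$\langle s_k,v_l\rangle=\langle x^{(k)}-\hat x,A(x^{(l)})-A(\hat x)\rangle,\qquad k,l\ge1.\tag{2.8}$$

In particular, $d_k:=\langle s_k,v_k\rangle\ge0$ for $k\ge1$.

For $X=(v;w)$ and $X'=(v';w')$ define

$$\Omega(X,X')=\langle v,v'\rangle+\langle w,w'-Gv'\rangle,\qquad\|X\|_E^2=\Omega(X,X).$$

Since $\gamma<1$, we have $\frac12|X|^2\le\|X\|_E^2\le\frac32|X|^2$. The antisymmetric part of $\Omega$ is at most $\frac12|X||X'|$ in modulus. Writing $UX=(\bar v;\bar w)$ and $UX'=(\bar v';\bar w')$, we also find

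$$\Omega(UX,UX')=\langle v,\bar v'\rangle+\langle\bar w,\bar w'\rangle=\langle v,v'\rangle+\langle w,\bar w'\rangle.$$

Consequently,

$$\Omega(UX,UX')=\Omega(X,X'),\qquad|\Omega(X,X')|\le2\|X\|_E\|X'\|_E.\tag{2.9}$$

In the original variables, the error $\epsilon_k:=\|X_k\|_E$ is given by

$$\epsilon_k^2=\alpha|y^{(k)}-\hat y|^2+(z^{(k)}-\hat z)^\top R(z^{(k)}-\hat z)-(z^{(k)}-\hat z)^\top C(y^{(k)}-\hat y).$$

This quantity need not decrease at each step. We shall control it by comparing every iterate with all the others, using the following weights.

**Lemma 2.4.** *Let $q\ge3$ be odd, $\theta=\pi/q$ and $0\le\omega_0<\theta$. There are numbers $\eta_j\ge0$, $j\in\mathbb Z$, with*

$$\eta:=\sum_j\eta_j\le\frac34\sin\frac\theta2+\frac14\sin\frac{\omega_0}2<\frac12,\tag{2.10}$$

*such that the function*

$$F(\varphi)=\sin\frac\varphi2-\sum_j\eta_j\sin\bigl((j+\tfrac12)\varphi\bigr)$$

*is Lipschitz, vanishes on $[0,\omega_0]$ and is nonnegative on $[0,\pi]$.*

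*Proof.* Define $\Gamma(\varphi)=\sin(\varphi/2)$ on $[-\theta,\theta]$, and extend it by $\Gamma(\varphi+2\theta)=-\Gamma(\varphi)$. Then $\Gamma$ is odd and Lipschitz, and $|\Gamma|\le\sin(\theta/2)$. Its Fourier series contains only sines whose frequencies are odd multiples of $q/2$.

Let $J=\{j\in\mathbb Z:j+\frac12\in\frac q2+2q\mathbb Z\}$. As $j$ runs through $J$, the number $|j+\frac12|$ runs once through these frequencies, and $(j+\frac12)\theta\equiv\pi/2\pmod{2\pi}$. Hence $\Gamma(\varphi)=\sum_{j\in J}\eta_j^0\sin((j+\frac12)\varphi)$, where

$$\eta_j^0=\frac1\theta\int_{-\theta}^{\theta}\sin\frac\varphi2\,\sin\bigl((j+\tfrac12)\varphi\bigr)\,d\varphi=\frac{\cos(\theta/2)}{\theta\,j(j+1)}>0 .$$

The function $F_0(\varphi)=\sin(\varphi/2)-\Gamma(\varphi)$ vanishes on $[-\theta,\theta]$ and is nonnegative on $[\theta,2\pi-\theta]$. Put $\delta=\theta-\omega_0$ and

$$\eta_j=\eta_j^0\,\frac{\cos^2((j+\frac12)\delta/2)}{\cos^2(\delta/4)}\quad(j\in J),\qquad\eta_j=0\quad(j\notin J).$$

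Then

$$F(\varphi)=\frac{F_0(\varphi-\delta)+2F_0(\varphi)+F_0(\varphi+\delta)}{4\cos^2(\delta/4)},$$

which has the stated properties. Finally, $\Gamma(\theta+\delta)=\sin(\omega_0/2)$, so

$$\sin\frac\theta2-\eta=F(\theta)\ge\frac14F_0(\theta+\delta)\ge\frac14\Bigl(\sin\frac\theta2-\sin\frac{\omega_0}2\Bigr).\qquad\square$$

Let $D$ be the delay on sequences indexed by $\mathbb Z$, so that $(Dv)_k=v_{k-1}$. The operators $M=\sum_jb_jD^j$ with $\|M\|_1=\sum_j|b_j|<\infty$ form a commutative Banach algebra. We regard them as infinite Toeplitz matrices, and call $M$ *causal* if it is lower triangular. With the weights of Lemma 2.4, put

$$H=\sum_j\eta_jD^{-j}.$$

If a sequence $s$ in $\mathbb R^m$ vanishes for $k\le0$, its *response* is the sequence $Y$ with $Y_k=0$ for $k\le0$ and $Y_k=UY_{k-1}-(s_k;0)$ for $k\ge1$. We denote the first block of $Y_k$ by $Y_k^1$. The map $s\mapsto Y$ commutes with every causal $M$.

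**Lemma 2.5.** *Let $\gamma=2\sin(\omega_0/2)$, with $\omega_0$ as in Lemma 2.4. Let $s$ be absolutely summable and vanish for $k\le0$. Then its response $Y$ is bounded, $\|Y_k\|_E$ has a limit, and*

$$\sum_k\langle s_k,((I-H)Y^1)_k\rangle\le-\frac14\lim_{k\to\infty}\|Y_k\|_E^2.\tag{2.11}$$

*Proof.* The second block of $Y_k$ stays in the range of $G$. A singular value decomposition of $G$ therefore splits the recurrence, and both sides of (2.11), into scalar problems. So assume that $G=2\sin(\omega/2)$ is a number, with $0\le\omega\le\omega_0$.

Then $U$ has trace $2\cos\omega$ and determinant $1$. In the inner product of $\|\cdot\|_E$, the product of $U^k(1;0)$ and $(1;0)$ equals $\cos k\omega$. This is immediate for $k=0,1$ and follows in general from the Cayley–Hamilton theorem. As $U$ is an isometry,

$$\|Y_k\|_E^2=\Bigl|\sum_{l\le k}s_le^{\mathrm il\omega}\Bigr|^2\longrightarrow|\hat s(\omega)|^2,\qquad\hat s(\varphi):=\sum_ls_le^{\mathrm il\varphi}.\tag{2.12}$$

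In the same way, $Y^1_k=-\sum_lr_{k-l}s_l$, where

$$r_k=\frac{\cos((k+\frac12)\omega)}{\cos(\omega/2)}\quad(k\ge0),\qquad r_k=0\quad(k<0).$$

Put $c_j=\delta_{j0}-\eta_j$ and $t_k=\sum_jc_j(r_{j+k}+r_{j-k})$. The left side of (2.11) equals $-\frac12\sum_{k,l}t_{k-l}s_ks_l$. We claim that

$$t_k=\kappa\cos k\omega+\frac2\pi\int_{\omega}^{\pi}\frac{\sin(\varphi/2)F(\varphi)}{\cos\omega-\cos\varphi}\cos k\varphi\,d\varphi\quad\text{with }\kappa\ge\frac12.\tag{2.13}$$

The fraction in the integral is nonnegative. It is bounded because $F$ is Lipschitz, $F(\omega)=0$, and $\cos\omega-\cos\varphi=2(\sin^2\frac\varphi2-\sin^2\frac\omega2)$.

Let $(\mathcal Lt)_k=t_{k+1}-2\cos\omega\,t_k+t_{k-1}$. Since $(\mathcal Lr)_k=\delta_{k,-1}-\delta_{k0}$,

$$(\mathcal Lt)_k=c_{k-1}+c_{-k-1}-c_k-c_{-k}.$$

Recall that $F=\sum_jc_j\sin((j+\frac12)\varphi)$ vanishes on $[0,\omega]$. Applying $\mathcal L$ to the integral term of (2.13) thus gives

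$$-\frac4\pi\int_0^\pi\sin\frac\varphi2\,F(\varphi)\cos k\varphi\,d\varphi=-\frac2\pi\sum_jc_j\int_0^\pi\bigl(\cos j\varphi-\cos(j+1)\varphi\bigr)\cos k\varphi\,d\varphi,$$

which is the same number. The difference between $t_k$ and the integral term is therefore an even sequence annihilated by $\mathcal L$. Hence it equals $\kappa\cos k\omega$ for some $\kappa$.

To find $\kappa$, let $k\to+\infty$. The integral tends to zero by the Riemann–Lebesgue lemma. Since $(c_j)$ is absolutely summable and $F(\omega)=0$,

$$t_k=\frac{\sum_jc_j\cos((j+\frac12)\omega)}{\cos(\omega/2)}\cos k\omega+o(1).$$

The sequence $\cos k\omega$ does not tend to zero, so

$$\kappa\cos\frac\omega2=\sum_jc_j\cos\bigl((j+\tfrac12)\omega\bigr)=e^{\mathrm i\omega/2}\Bigl(1-\sum_j\eta_je^{\mathrm ij\omega}\Bigr).$$

The middle expression is at least $\cos(\omega/2)-\eta>0$, and the last one has modulus at least $1-\eta>\frac12$. This proves (2.13).

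By (2.13), $\sum_{k,l}t_{k-l}s_ks_l$ equals $\kappa|\hat s(\omega)|^2$ plus the integral of $|\hat s(\varphi)|^2$ against a nonnegative weight. Together with (2.12), this gives (2.11). □

We do not know in advance that the errors are summable, or even bounded. The next lemma lets us work on finite intervals.

**Lemma 2.6.** *There are causal operators $M_1,M_2$ with causal inverses, and numbers $m_1,m_2\ge1$, such that*

$$I-H=M_1^\top M_2,\qquad\|M_i^{\pm1}\|_1\le m_i,\qquad m_1m_2\le2 .$$

*Moreover, for each $N\ge1$ there is an entrywise nonnegative matrix $H^{(N)}$, with row and column sums at most $\eta$, such that*

$$\sum_{k=1}^N\langle(M_1s)_k,(M_2v)_k\rangle=\sum_{k=1}^N\langle s_k,v_k\rangle-\sum_{k,l=1}^NH^{(N)}_{kl}\langle s_k,v_l\rangle\tag{2.14}$$

*for all sequences $s,v$ that vanish for $k\le0$.*

*Proof.* Write $-\log(I-H)=\sum_{r\ge1}H^r/r=\sum_j\xi_jD^{-j}$. Then $\xi_j\ge0$ and $\sum_j\xi_j=-\log(1-\eta)\le\log2$. The first assertion holds with

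$$M_1=\exp\Bigl(-\sum_{j\ge1}\xi_jD^j\Bigr),\qquad M_2=\exp\Bigl(-\sum_{j\le0}\xi_jD^{-j}\Bigr),$$

and $m_1=\exp\sum_{j\ge1}\xi_j$, $m_2=\exp\sum_{j\le0}\xi_j$.

Split $\mathbb Z$ into $\{k\le N\}$ and $\{k>N\}$, and denote the corresponding blocks by the subscripts $-$ and $+$. All matrices below have bounded absolute row and column sums. The factor $M_1^\top$ is block upper triangular, $M_2$ is block lower triangular, and their diagonal blocks are invertible. Taking the Schur complement of the $++$ block in $I-H=M_1^\top M_2$ gives

$$(M_1)_{--}^\top(M_2)_{--}=I-H^{(N)},\qquad H^{(N)}=H_{--}+H_{-+}(I-H_{++})^{-1}H_{+-}.$$

This is (2.14). The Neumann series shows that $(I-H_{++})^{-1}$, and hence $H^{(N)}$, is entrywise nonnegative.

Let $\mathbf1$ be the sequence of ones. From $H_{+-}\mathbf1\le(I-H_{++})\mathbf1$ we get $(I-H_{++})^{-1}H_{+-}\mathbf1\le\mathbf1$. Therefore $H^{(N)}\mathbf1\le H_{--}\mathbf1+H_{-+}\mathbf1=\eta\mathbf1$. The same argument for $H^\top$ bounds the column sums. □

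We can now prove the main result.

**Theorem 2.1.** *Let $A\in\mathcal M_\tau$ with $\tau\le2$. Assume that (2.2) holds and that (1.1) has a solution. Then the following statements hold for all $\alpha,\beta>0$.*

1. *For every solution $\hat u$ and every initial guess,*
$$\sup_k\epsilon_k\le129\,\epsilon_0,\qquad\sum_{k=1}^\infty\langle A(x^{(k)})-A(\hat x),x^{(k)}-\hat x\rangle\le\frac{2048}{2-\tau\gamma}\,\epsilon_0^2.\tag{2.15}$$
2. *If $B$ has full row rank, then the NBT iteration converges to a solution of (1.1) from every initial guess.*
3. *If $A$ is injective and $B$ is arbitrary, then $x^{(k)}\to\hat x$. The full sequence $u^{(k)}$ converges to a solution from every initial guess if and only if $\ker B^\top$ contains no eigenvector of $C^\top C$ with a positive eigenvalue.*

*Proof.* (1) Take $q=3$ in Lemma 2.4. Since $\gamma<1$, we can write $\gamma=2\sin(\omega_0/2)$ with $0\le\omega_0<\theta$. As $\tau\sin(\theta/2)\le1$, inequality (2.10) gives

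$$1-\tau\eta\ge\frac{2-\tau\gamma}8>0.\tag{2.16}$$

Let $v_k^\circ$ be the first block of $U^kX_0$. Denote by $s$, $v$, $v^\circ$ the sequences with entries $s_k$, $v_k$, $v_k^\circ$ for $k\ge1$ and zero for $k\le0$. Let $Y$ be the response to $s$. Then $X_k=U^kX_0+Y_k$ and $v=v^\circ+Y^1$. Put

$$\phi=M_1s,\qquad Z=M_1Y,\qquad\zeta_N=\max_{k\le N}\|Z_k\|_E ,$$

so that $Z$ is the response to $\phi$. By (2.14), (2.8) and (2.4),

$$(1-\tau\eta)\sum_{k=1}^Nd_k\le\sum_{k=1}^N\langle\phi_k,(M_2Y^1)_k\rangle+\sum_{k=1}^N\langle\phi_k,(M_2v^\circ)_k\rangle=:I_1+I_2.\tag{2.17}$$

*Estimate of $I_1$.* Let $\tilde\phi$ agree with $\phi$ for $k\le N$ and vanish for $k>N$. The sequence $\tilde s=M_1^{-1}\tilde\phi$ is absolutely summable. By causality, $\tilde s$ and its response $\tilde Y$ agree with $s$ and $Y$ for $k\le N$. Lemma 2.5 gives

$$I_1=\sum_k\langle(M_1\tilde s)_k,(M_2\tilde Y^1)_k\rangle=\sum_k\langle\tilde s_k,((I-H)\tilde Y^1)_k\rangle\le-\frac14\lim_k\|\tilde Y_k\|_E^2 .$$

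The sequence $M_1\tilde Y$ is the response to $\tilde\phi$, so its $k$th entry is $U^{k-N}Z_N$ for $k\ge N$. Letting $k\to\infty$, we obtain $\|Z_N\|_E\le m_1\lim_k\|\tilde Y_k\|_E$ by dominated convergence. Hence

$$I_1\le-\frac{\|Z_N\|_E^2}{4m_1^2}.$$

*Estimate of $I_2$.* For $k>j\ge0$, the recurrence for $Z$ and (2.9) give

$$\langle\phi_k,v^\circ_{k-j}\rangle=\Omega(Z_{k-1},U^{k-1-j}X_0)-\Omega(Z_k,U^{k-j}X_0).$$

Write $M_2=\sum_{j\ge0}b_jD^j$. The sum over $k$ telescopes, and

$$I_2=\sum_{j=0}^{N-1}b_j\bigl[\Omega(Z_j,X_0)-\Omega(Z_N,U^{N-j}X_0)\bigr]\le4m_2\zeta_N\epsilon_0 .$$

Inserting both estimates in (2.17), we get, for every $N$,

$$\frac{\|Z_N\|_E^2}{4m_1^2}+(1-\tau\eta)\sum_{k=1}^Nd_k\le4m_2\zeta_N\epsilon_0.\tag{2.18}$$

Apply (2.18) at an index where the maximum defining $\zeta_N$ is attained. This yields $\zeta_N\le16m_1^2m_2\epsilon_0$. Since $Y=M_1^{-1}Z$,

$$\epsilon_k\le\epsilon_0+16m_1^3m_2\epsilon_0\le129\,\epsilon_0 .$$

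Also, (2.18) gives $(1-\tau\eta)\sum_kd_k\le64m_1^2m_2^2\epsilon_0^2\le256\,\epsilon_0^2$. With (2.16), this proves (2.15).

Two consequences will be used in (2) and (3). First, $(u^{(k)})$ is bounded by (2.15) and Lemma 2.3. Since $d_k\to0$, Lemma 2.2 and the first equation of (2.1) show that every cluster point $(\bar x;\bar y;\bar z)$ satisfies

$$A(\bar x)=A(\hat x),\qquad B^\top(\bar y-\hat y)=0.\tag{2.19}$$

Second, if some cluster point solves (1.1), then the whole sequence converges to it. Indeed, apply (2.15) with that solution, restarting the iteration at iterates arbitrarily close to it. This gives convergence of $(y^{(k)};z^{(k)})$, and Lemma 2.3 gives convergence of $x^{(k)}$.

(2) By (2.19), $y^{(k)}\to\hat y$. The second equation of (2.1) then gives $Bx^{(k)}+C^\top z^{(k)}\to g$. Thus every cluster point is a solution.

(3) By (2.19), $x^{(k)}\to\hat x$, and hence $s_k\to0$. The cluster set of $(X_k)$ is therefore bounded and invariant under $U$ and $U^{-1}$. Note that $K=G^\top G=C^\top C(\alpha\beta I+C^\top C)^{-1}$ has the same kernel and the same eigenspaces as $C^\top C$.

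Assume the eigenvector condition. Let $\bar X$ be a cluster point of $(X_k)$, and write $U^j\bar X=(\bar v_j;\bar w_j)$ for $j\in\mathbb Z$. Then

$$B^\top\bar v_j=0,\qquad\bar v_{j+1}-2\bar v_j+\bar v_{j-1}=-K\bar v_j .$$

The span of the $\bar v_j$ is thus a $K$-invariant subspace of $\ker B^\top$. It has a basis of eigenvectors of $K$, so it lies in $\ker K=\ker C$. It follows that $\bar w_j=\bar w_0$ and $\bar v_j=\bar v_0+jG^\top\bar w_0$. Boundedness forces $G^\top\bar w_0=0$. For the corresponding cluster point of $(u^{(k)})$, this means $C(\bar y-\hat y)=0$ and $C^\top(\bar z-\hat z)=0$. By (2.19), that point is a solution.

Conversely, let $e\in\ker B^\top$ be an eigenvector of $K$ with a positive eigenvalue. The plane spanned by $(e;0)$ and $(0;Ge)$ is $U$-invariant and contains no nonzero fixed vector of $U$. The sequence given by $x^{(k)}=\hat x$ and $X_k=U^k(e;0)$ satisfies (2.1). Since $\|X_k\|_E$ is a positive constant, it does not converge. □

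By Lemma 2.1, Theorem 2.1 covers all continuous 3-cyclically monotone maps, all matrices with $W(A)\subset\Sigma_{\pi/3}$, and sums of these. The same proof gives a conditional result for $\tau>2$, which applies in particular to every strongly monotone Lipschitz map.

**Corollary 2.1.** *Let $A\in\mathcal M_\tau$ with $\tau>2$, assume (2.2), and let (1.1) be solvable. Choose an odd $q\ge3$ with $\tau\sin(\pi/2q)\le1$. Then statements (1)–(3) of Theorem 2.1 hold for all $\alpha,\beta>0$ such that $\gamma<2\sin(\pi/2q)$.*

*Proof.* Use this $q$ in Lemma 2.4. Inequality (2.16) remains valid, and the rest of the proof is unchanged. □

We turn to the rate. Let $B$ and $C$ have full row rank, and let $\sigma$ be the smallest singular value of $C$. Suppose that there are constants $0<\mu\le L$ such that

$$\langle A(x)-A(\hat x),x-\hat x\rangle\ge\max\bigl\{\mu|y-\hat y|^2,\ L^{-1}|B(x-\hat x)|^2\bigr\}\quad\text{whenever }A(x)+B^\top y=f.\tag{2.20}$$

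For an SPD matrix $A$, one can take the extreme eigenvalues of $S=BA^{-1}B^\top$.

If $A\in\mathcal M_2$ is $\nu_0$-strongly monotone and $\nu_1$-Lipschitz, one can take $L=\|B\|^2/\nu_0$ and $\mu=\sigma_{\min}(B)^2/(16\nu_1)$. Indeed, (2.5) with $e_2=a_1/(4\nu_1)$ gives $|a_1|^2\le16\nu_1\langle a_1,e_1\rangle$.

Define

$$T=\frac\alpha\mu+\frac L\alpha+\frac{\beta L}{\sigma^2}.\tag{2.21}$$

We also put $\chi^2=1+\alpha\beta/\sigma^2$, $T_1=\alpha/\mu$ and $T_2=\chi^2L/\alpha$. Then $T=T_1+T_2$, $\chi^2\le T_1T_2$ and $2\le2\chi\le T$.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, let $B$ and $C$ have full row rank and let (2.20) hold. There is an absolute constant $c>0$ such that, for all $\alpha,\beta>0$ and every initial guess,*

$$\epsilon_k\le258\exp\Bigl(-\frac{c\,(2-\tau\gamma)\,k}{T}\Bigr)\epsilon_0,\qquad k\ge0 .$$

*Proof.* By (2.20), $|v_k|^2\le T_1d_k$ and $\chi^2|s_k|^2\le T_2d_k$ for $k\ge1$. The pseudoinverse $G^+$ satisfies $GG^+=I$ and $\|G^+\|=\chi$. From (2.7),

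$$|w_k|^2=\langle G^\top w_k,G^+w_k\rangle=\langle v_k,G^+w_k\rangle-\langle v_{k-1},G^+w_{k-1}\rangle+\langle v_{k-1},G^+Gv_{k-1}\rangle+\langle s_k,G^+w_k\rangle .$$

The third term is at most $|v_{k-1}|^2$, and the fourth is at most $\frac12|w_k|^2+\frac12\chi^2|s_k|^2$. Also, $|\langle v_k,G^+w_k\rangle|\le\chi\epsilon_k^2$. Summing over $k\ge2$ gives

$$\sum_{k\ge2}|w_k|^2\le4\chi\sup_k\epsilon_k^2+(2T_1+T_2)\sum_{k\ge1}d_k .$$

Put $\Theta=T/(2-\tau\gamma)\ge1$. By (2.15), $\sum_{k\ge2}\epsilon_k^2\le c_1\Theta\epsilon_0^2$ with an absolute constant $c_1$.

Restarting at step $k$ shows that $\epsilon_N\le129\,\epsilon_k$ for $k\le N$. Therefore

$$(N-1)\epsilon_N^2\le129^2c_1\Theta\epsilon_0^2 .$$

For $N=1+\lceil4\cdot129^2c_1\Theta\rceil$ we get $\epsilon_N\le\epsilon_0/2$, whatever the initial guess. Thus $\epsilon_k\le129\cdot2^{-\lfloor k/N\rfloor}\epsilon_0$, and $N$ is at most an absolute multiple of $\Theta$. □

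**Remark 2.1.** We always have $T\ge2\sqrt{L/\mu}$. The choice $\alpha=\sqrt{\mu L}$, $0<\beta\le\sigma^2/\alpha$ gives $T\le3\sqrt{L/\mu}$. For fixed $\tau<2$, each additional digit of accuracy then costs $O(\sqrt{L/\mu})$ steps. The absolute constants above have not been optimized and are too pessimistic to predict actual iteration counts.

## 3. Spectral properties of the iteration matrix

In this section $A$ is a real matrix. Whenever $P_{NBT}$ is nonsingular, we put $\mathcal T=I-P_{NBT}^{-1}\mathcal A$ and denote its spectral radius by $\varrho(\mathcal T)$.

As in [13], we eliminate the third block of an eigenvector. With $K=G^\top G$, a number $\lambda\notin\{0,1\}$ is an eigenvalue of $\mathcal T$ if and only if

$$Ax+B^\top y=0,\qquad\alpha(1-\lambda)^2y+\alpha\lambda Ky+\lambda(1-\lambda)Bx=0\tag{3.1}$$

for some nonzero complex vector $(x;y)$.

**Theorem 3.1.** *For $A\in\mathbb R^{n\times n}$ the following statements are equivalent.*

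1. *$W(A)\subset\Sigma_{\pi/3}$.*
2. *$A\in\mathcal M_2$.*
3. *For every $B$ of full row rank with $\ker A\cap\ker B=\{0\}$, every $C$ and all $\alpha,\beta>0$, the matrix $P_{NBT}$ is nonsingular, and the NBT iteration converges for every consistent right-hand side and every initial guess.*

*If they fail, then for $C=I$ there are a nonsingular $B\in\mathbb R^{n\times n}$ and $\alpha,\beta>0$ such that $\mathcal A$ and $P_{NBT}$ are nonsingular and $\varrho(\mathcal T)>1$.*

*Proof.* Lemma 2.1 gives (1)⇒(2). Lemma 2.3 and Theorem 2.1 give (2)⇒(3). It remains to prove the last assertion when (1) fails.

We first find a real matrix $V$ with one or two columns such that $V^\top AV=\Pi O$, where $\Pi$ is SPD and $O$ is orthogonal with an eigenvalue outside $\Sigma_{\pi/3}$. If $x^\top Ax<0$ for some real $x$, take $V=x$ and $O=-1$.

Otherwise $A+A^\top$ is positive semidefinite. Choose $\xi=x_1+\mathrm ix_2$ with $\xi^*A\xi\notin\Sigma_{\pi/3}$, and put $V=(x_1\ \ x_2)$. The number $\xi^*A\xi$ is not real. So the $2\times2$ matrix $V^\top AV$ has a nonzero skew part and a positive semidefinite symmetric part, and its determinant is positive. In its polar decomposition $\Pi O$, the factor $O$ is therefore a rotation. The vector $e=(1;\mathrm i)$ is an eigenvector of $O$, and $\xi^*A\xi=e^*\Pi Oe$ has the same argument as the corresponding eigenvalue.

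In both cases $V$ has full column rank. Put $V'=AVO^{-1}$, so that $V^\top V'=\Pi$, and define

$$M=V'\Pi^{-1}V'^\top+I-V(V^\top V)^{-1}V^\top .$$

This matrix is positive semidefinite. A vector in its kernel lies in the range of $V$ and in $\ker V'^\top$, so it is zero. Thus $M$ is SPD. Moreover $MV=V'$, that is, $AV=MVO$.

Since the eigenvalues of $O$ are closed under conjugation, there are $\psi\in(\pi/3,\pi]$ and $\xi_0\ne0$ with $A\xi_0=e^{-\mathrm i\psi}M\xi_0$. Take $B=M^{1/2}$ and $C=I$. Then $\mathcal A$ is nonsingular. The vectors $y=B\xi_0$ and $x=-e^{\mathrm i\psi}\xi_0$ satisfy $Ax+B^\top y=0$ and $Bx=-e^{\mathrm i\psi}y$.

Choose $\omega\in(0,\pi/3)$ with $\psi+\omega/2>\pi/2$. For each $\alpha>0$, define $\beta>0$ by $(1+\alpha\beta)^{-1}=4\sin^2(\omega/2)$. Then $K=4\sin^2(\omega/2)I$, and (3.1) holds if

$$\lambda+\lambda^{-1}-2\cos\omega=\alpha^{-1}e^{\mathrm i\psi}(1-\lambda).$$

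At $\alpha^{-1}=0$ this equation has the simple root $e^{\mathrm i\omega}$. The derivative of $\log\lambda$ with respect to $\alpha^{-1}$ at that point is $-e^{\mathrm i\psi}e^{\mathrm i\omega}/(1+e^{\mathrm i\omega})$. By the implicit function theorem, there is a root with

$$\log|\lambda|=-\frac{\cos(\psi+\omega/2)}{2\alpha\cos(\omega/2)}+O(\alpha^{-2}).\tag{3.2}$$

This is positive for large $\alpha$. Finally, $A+\alpha^{-1}M$, and hence $P_{NBT}$, is singular for only finitely many $\alpha$. □

**Remark 3.1.** By a result of Asplund [5], a real matrix is $r$-cyclically monotone exactly when $W(A)\subset\Sigma_{\pi/r}$. For matrices, unconditional convergence in the sense of Theorem 3.1 is therefore equivalent to 3-cyclic monotonicity.

**Remark 3.2.** Let $\tau=1/\cos\psi>2$, let $A$ be the plane rotation by $\psi$, and let $B=C=I$. Then $A\in\mathcal M_\tau$. For any fixed $\gamma=2\sin(\omega/2)\in(2/\tau,1)$, formula (3.2) shows divergence for large $\alpha$. Thus the bound $\tau\le2$ in Theorem 2.1 cannot be raised. The bound on $\gamma$ in Corollary 2.1 cannot be raised either when $\tau=1/\sin(\pi/2q)$.

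The next theorem shows that the quantity $T$ in Theorem 2.2 has the right order, already under the assumptions of [13].

**Theorem 3.2.** *Let $A$ be SPD, and let $B$ and $C$ have full row rank. Let $\mu$ and $L$ be the extreme eigenvalues of $S=BA^{-1}B^\top$, and define $T$ by (2.21). Then, for all $\alpha,\beta>0$,*

$$\varrho(\mathcal T)\le1-\frac1{3T}.$$

*For $A=\operatorname{diag}(1/\mu,1/L)$, $B=I$ and $C=\sigma I$, we also have $\varrho(\mathcal T)\ge1-5/T$ for all $\alpha,\beta>0$.*

*Proof.* Since $\mathcal A$ is nonsingular, Theorem 2.1 gives $\varrho(\mathcal T)<1$. By (3.1), a nonzero eigenvalue $\lambda$ makes

$$Q(\lambda)=\alpha(1-\lambda)^2I+\alpha\lambda K-\lambda(1-\lambda)S$$

singular. Let $y$ be a unit null vector.

If $\lambda$ is not real, then $\lambda$ and $\bar\lambda$ are the roots of the real quadratic $y^*Q(\cdot)y$. Hence $|\lambda|^2=\alpha/(\alpha+y^*Sy)\le1-1/(1+T_1)$, and

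$$|\lambda|\le1-\frac1{2+2T_1}\le1-\frac1{3T}.$$

If $\lambda<0$, then $Q(\lambda)$ is positive definite, which is impossible.

Now let $1-1/(3T)<\lambda<1$. The nonzero eigenvalues of $K$ are at least $\chi^{-2}$, and $(1-\lambda)L<\alpha\chi^{-2}$. So the quadratic form of $Q(\lambda)$ is positive definite on the range of $K$. It is negative definite on $\ker K$, because $\alpha(1-\lambda)<\mu/3<\lambda\mu$. These two subspaces are complementary, so the symmetric matrix $Q(\lambda)$ is nonsingular. This proves the upper bound.

In the diagonal example, the roots of

$$\pi_b(\lambda)=\alpha(1-\lambda)^2+\alpha\chi^{-2}\lambda-b\lambda(1-\lambda),\qquad b\in\{\mu,L\},$$

are eigenvalues of $\mathcal T$. The product of the roots of $\pi_\mu$ gives $\varrho(\mathcal T)\ge(1+1/T_1)^{-1/2}\ge1-1/(2T_1)$. This suffices if $T\le10T_1$, and the claim is trivial if $T\le5$.

Otherwise $T_2>9T_1$ and $T_2>0.9\,T>4$. Put $t=2/T_2<\frac12$. Then $\chi^2t^2\le4T_1/T_2<\frac12$, so

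$$\pi_L(1-t)=\alpha\chi^{-2}\bigl(\chi^2t^2-(1-t)\bigr)<0<\pi_L(1).$$

Thus $\pi_L$ has a root larger than $1-2/T_2\ge1-5/T$. □

## 4. Examples

Both examples are worked out analytically.

**Example 4.1.** We add convection and a nonlinear friction term to [13, Example 4.1]. Let $\nu>0$, $a\in\mathbb R$, $\varepsilon=1/(l+1)$ and

$$\Lambda=\frac\nu{\varepsilon^2}\operatorname{tridiag}(-1,2,-1)+\frac a{2\varepsilon}\operatorname{tridiag}(-1,0,1)=:\Lambda_s+\Lambda_a\in\mathbb R^{l\times l}.$$

Put

$$A_0=I_2\otimes(I\otimes\Lambda+\Lambda\otimes I),\qquad A(x)=A_0x+(|x_i|x_i)_{i=1}^{2l^2}.$$

For $t\ge0$, the Hermitian Toeplitz matrices $t\Lambda_s\pm\mathrm i\Lambda_a$ have smallest eigenvalue

$$\frac{2t\nu}{\varepsilon^2}-2\cos(\pi\varepsilon)\sqrt{\frac{t^2\nu^2}{\varepsilon^4}+\frac{a^2}{4\varepsilon^2}} .$$

It is nonnegative exactly when $t\ge|a|\varepsilon\cot(\pi\varepsilon)/(2\nu)$. Since $\varepsilon\cot(\pi\varepsilon)\le1/\pi$, the condition $|a|\le2\sqrt3\,\pi\nu$ gives $W(\Lambda)\subset\Sigma_{\pi/3}$, and hence $W(A_0)\subset\Sigma_{\pi/3}$, on every grid.

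The friction term is a convex gradient. Under this condition, therefore, $A\in\mathcal M_2$, and $A$ is injective because it is strictly monotone. By Theorem 2.1, the iteration converges for all $\alpha,\beta>0$ whenever $B$ has full row rank and (1.1) is solvable.

**Example 4.2.** Let $A=\left(\begin{smallmatrix}1&t\\-t&1\end{smallmatrix}\right)$ and $B=C=I$. Put $s=1/(\alpha(1+\mathrm it))$. By (3.1), the nonzero eigenvalues of $\mathcal T$ are the roots of

$$(1+s)\lambda^2-(2+s-\gamma^2)\lambda+1=0$$

and their conjugates. By the Schur–Cohn test, both roots of $c_2\lambda^2+c_1\lambda+c_0$ lie in the open unit disk if and only if $|\bar c_2c_1-c_0\bar c_1|<|c_2|^2-|c_0|^2$. With $\Delta=2\operatorname{Re}s+|s|^2$, this reads $|\Delta-\gamma^2\bar s|<\Delta$, which simplifies to

$$1+t^2<(1+\alpha\beta)\Bigl(4+\frac2\alpha\Bigr).$$

The inequality holds for all $\alpha,\beta>0$ exactly when $|t|\le\sqrt3$, as Theorem 3.1 leads one to expect. For $t=2$, $\alpha=4$ and $\beta=0.01$, its two sides are $5$ and $4.68$. The iteration then fails to converge, although the symmetric part of $A$ is the identity.

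## 5. Conclusions

For matrices, unconditional convergence of the NBT iteration over all admissible constraint blocks is equivalent to $W(A)\subset\Sigma_{\pi/3}$. The sufficiency extends to the nonlinear class $\mathcal M_2$, for solvable systems satisfying (2.2) with $B$ of full row rank. When $C$ also has full row rank, (2.20) holds and $\tau<2$ is fixed, the worst-case number of steps per digit has order $\alpha/\mu+L/\alpha+\beta L/\sigma^2$.

The constant $2$ is optimal for the classes $\mathcal M_\tau$. We do not claim that membership in $\mathcal M_2$ is necessary for an individual nonlinear map. All results concern the stationary iteration with exact inner solves.

## References

[1] *S. S. Ahmad, P. Khatun*: A class of generalized shift-splitting preconditioners for double saddle point problems. arXiv:2408.11750 (2024).

[2] *H. Aslani, M. Najafi Kalyani, D. K. Salkuyeh*: A parameterized block LU preconditioning for double saddle point problems. arXiv:2609.12615 (2026).

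[3] *H. Aslani, D. K. Salkuyeh*: Semi-convergence of the APSS method for a class of nonsymmetric three-by-three singular saddle point problems. arXiv:2208.00814 (2022).

[4] *H. Aslani, D. K. Salkuyeh*: A block triangular preconditioner for a class of three-by-three block saddle point problems. arXiv:2201.11282 (2022).

[5] *E. Asplund*: A monotone convergence theorem for sequences of nonlinear mappings. Nonlinear Functional Analysis. Proc. Sympos. Pure Math. 18, Part 1. AMS, Providence, 1970, pp. 1–9.

[6] *F. Balani Bakrani, L. Bergamaschi, Á. Martínez, M. Hajarian*: Some preconditioning techniques for a class of double saddle point problems. Numer. Linear Algebra Appl. *31* (2024), Article ID e2551.

[7] *G. Birkhoff*: Tres observaciones sobre el álgebra lineal. Univ. Nac. Tucumán Rev. Ser. A *5* (1946), 147–151.

[8] *R. P. Boas*: Entire Functions. Academic Press, New York, 1954, Chapter 11.

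[9] *Y. Cao*: Shift-splitting preconditioners for a class of block three-by-three saddle point problems. Appl. Math. Lett. *96* (2019), 40–46.

[10] *M. L. J. Hautus*: Controllability and observability conditions of linear autonomous systems. Indag. Math. *31* (1969), 443–448. (The eigenvector condition in Theorem 2.1(3) is of the type introduced there.)

[11] *B. He, Y. You, X. Yuan*: On the convergence of primal-dual hybrid gradient algorithm. SIAM J. Imaging Sci. *7* (2014), 2526–2537.

[12] *W. P. Heath, J. Carrasco, D. A. Altshuller*: Multipliers for nonlinearities with monotone bounds. arXiv:2009.09366 (2020).

[13] *J. Li, X. Xiong*: A new block triangular preconditioner for three-by-three block saddle-point problem. Appl. Math. *69* (2024), 67–91.

[14] *M. G. Safonov, V. V. Kulkarni*: Zames–Falb multipliers for MIMO nonlinearities. Int. J. Robust Nonlinear Control *10* (2000), 1025–1038.

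[15] *M. Upadhyaya*: The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423 (2026).

[16] *J. C. Willems, R. W. Brockett*: Some new rearrangement inequalities having application in stability analysis. IEEE Trans. Autom. Control *13* (1968), 539–549.

[17] *G. Zames, P. L. Falb*: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control *6* (1968), 89–108.
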